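# Finding an optimal bucket order is NP-hard for two rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that fitting a bucket order to pairwise preferences in the $L_1$ norm is NP-hard even when the preferences come from only two rankings. If the preferences are given by a partial order on $m$ items, as they are for two rankings, a best fit with at most $k$ buckets can be found in time $m^{k+O(1)}$. For general partial orders the exponent cannot be reduced to $o(k)$ unless the Exponential Time Hypothesis fails.

*Keywords:* Computational complexity; Graph algorithms; Ranking

## 1. Introduction and problem definition

Let $M$ be a set of $m$ items. A *bucket order* splits $M$ into a sequence of disjoint buckets, and items that share a bucket are *tied*. Its matrix $B$ has $B(u,v)=1$, $\frac12$ or $0$ according as the bucket of $u$ is earlier than, equal to, or later than that of $v$. A *ranking* is a total order of $M$. The *pair order matrix* $C$ of a list of rankings records in $C(u,v)$ the fraction of them that put $u$ before $v$, with $C(u,u)=\frac12$. The problem OPTIMAL-BUCKET-ORDER [7,14] is to minimize
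$$c(B,C)=\sum_{u,v}|B(u,v)-C(u,v)|.$$
It is defined for every nonnegative matrix with $C(u,v)+C(v,u)=1$.

We ask how many rankings it takes to make this problem hard. One ranking is its own optimum. Two rankings $X$ and $Y$ define a partial order $P$, in which $u\prec v$ when both put $u$ first. Their pair order matrix $C_P$ has entry $1$ if $u\prec v$, entry $0$ if $v\prec u$, and entry $\frac12$ otherwise. This definition makes sense for every partial order, which leads to the following special case.

**Problem NEAREST-BUCKET-ORDER.** Given a partial order $P$, find a bucket order that minimizes $c(B,C_P)$. Equivalently, minimize the symmetric difference of the two strict order relations.

Gionis et al. [7] derived the NP-hardness of OPTIMAL-BUCKET-ORDER from the feedback arc set problem, but a partial order has no cycles to break. Ukkonen et al. [14] proved an expected approximation ratio of 9, and of 5 under the triangle inequality. Aledo et al. [1] give integer programs, also for a prescribed number of buckets. The related Kemeny problem is trivial for two rankings and NP-hard for four [4] and for three [12,13]. Constructing bucket orders from partial orders goes back to Fishburn and Gehrlein [5]. Many median problems for binary relations are NP-hard [9,16], but we know of no such result for a single partial order and a bucket order as output.

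The closest earlier work is that of Lafond et al. [11]. They show that cluster editing is NP-hard on cographs, and solvable in time $m^{O(k)}$ for $k$ clusters when the clique-width is bounded. Our problem amounts to cluster editing in the incomparability graph of $P$, with clusters that must form a sequence compatible with $P$. Their bin packing reduction does not respect this requirement.

In this paper we show that two rankings suffice for NP-hardness (Theorem 3.5). We also show that, for every partial order, the best bucket order with at most $k$ buckets can be found with $(m+1)^{k-1}$ minimum cuts (Theorem 2.2). For general partial orders the linear exponent is necessary under the Exponential Time Hypothesis (ETH) (Theorem 4.2).

## 2. A minimum cut algorithm and its analysis

A pair $u\prec v$ is *reversed* if $v$ lies in an earlier bucket than $u$. For two distinct items let
$$\sigma(u,v)=\begin{cases}+1&\text{if they are tied and incomparable in }P,\\-1&\text{if they are tied and comparable in }P,\\-2&\text{if they form a reversed pair,}\\0&\text{otherwise.}\end{cases}$$
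The *score* $\Phi$ of a bucket order is the sum of $\sigma$ over all unordered pairs. Checking each kind of pair shows that $c(B,C_P)$ equals the number of incomparable pairs minus $\Phi$. We therefore maximize $\Phi$.

Describe a bucket order with at most $k$ buckets by a labeling $\ell:M\to\{1,\dots,k\}$, and let $n_i$ be the number of items with label $i$. Call a pair $u\prec v$ *bad* if $\ell(u)\ge\ell(v)$, and let $T(\ell)$ be the number of bad pairs. Then
$$2\Phi(\ell)=\sum_i n_i^2-m-4T(\ell).\tag{1}$$

**Lemma 2.1.** *A labeling of maximum score has no reversed pair.*

**Proof.** Suppose that $u\prec v$ and $\ell(u)>\ell(v)$, and exchange the two labels. The numbers $n_i$ do not change, and $u\prec v$ stops being bad.

Only pairs $x\prec u$ and $v\prec x$ can become bad. If $x\prec u$ becomes bad, the old labels satisfy $\ell(v)\le\ell(x)<\ell(u)$, so $x\prec v$ stops being bad. Symmetrically, if $v\prec x$ becomes bad, then $u\prec x$ stops being bad. Hence $T$ decreases. □

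The algorithm guesses the bucket sizes $\nu=(\nu_1,\dots,\nu_k)$ and replaces each square in (1) by its tangent at $\nu_i$. This gives
$$\Psi_\nu(\ell)=\sum_i(2\nu_in_i-\nu_i^2)-m-4T(\ell)=2\Phi(\ell)-\sum_i(n_i-\nu_i)^2.\tag{2}$$
The guessed sizes are not enforced. This allows us to maximize $\Psi_\nu$, over labelings without reversed pairs, with a layered network of the kind used by Ishikawa [10].

The network $G_\nu$ has a node $(u,i)$ for every item $u$ and every $0\le i\le k$. The nodes $(u,0)$ are merged into the source and the nodes $(u,k)$ into the sink. For $1\le i\le k$ it has the following arcs:

- for every $u$, an arc $(u,i-1)\to(u,i)$ of capacity $2m-2\nu_i$, and the opposite arc of infinite capacity;
- for every $u\prec v$, an arc $(u,i)\to(v,i)$ of infinite capacity, and an arc $(u,i-1)\to(v,i)$ of capacity $4$.

```
1: BUCKET-CUT(P, k)
2: for all nonnegative integer vectors ν of length k and sum m do
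3:     Find a minimum cut of G_ν.
4:     Label each u by the least i with (u,i) on the sink side.
5: end for
6: RETURN the labeling of largest score among those found
```
**Algorithm 1.** The best bucket order with at most $k$ buckets.

The infinite arcs ensure that the source sides of the finite cuts are exactly the sets $\{(u,i):i<\ell(u)\}$, where $\ell$ is a labeling without reversed pairs. Such a cut contains $(u,i-1)\to(u,i)$ precisely when $\ell(u)=i$. It contains $(u,i-1)\to(v,i)$ precisely when $\ell(v)\le i\le\ell(u)$, that is, when both labels equal $i$. Its capacity is therefore
$$2m^2-2\sum_i\nu_in_i+4T(\ell),$$
and a minimum cut maximizes $\Psi_\nu$.

Let $\ell^*$ be optimal, let $\nu$ be its vector of sizes, and let $\ell$ be the labeling found for $\nu$. Lemma 2.1 and (2) give
$$2\Phi(\ell)\ge\Psi_\nu(\ell)\ge\Psi_\nu(\ell^*)=2\Phi(\ell^*).$$
This proves our first theorem.

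**Theorem 2.2.** *For every partial order on $m$ items and every $k\le m$, Algorithm 1 finds a bucket order of minimum cost among those with at most $k$ buckets. It computes at most $(m+1)^{k-1}$ minimum cuts in networks with $O(km)$ nodes.*

## 3. A reduction with two rankings and its analysis

We build many small gadgets, each with two equally good states. Depending on its state, a gadget sends different items to one central bucket. The pairs tied in that bucket will evaluate a quadratic function of the states.

It is convenient to work with weighted *points*. A point $p$ of positive integer weight $w_p$ stands for $w_p$ mutually incomparable items, each related to all other items as $p$ is. If two rankings define the order of the points, then two rankings define the order of the items: list the items of each point consecutively, in opposite directions in the two rankings. A bucket order of the points has score $\sum\sigma(p,q)w_pw_q$, summed over unordered pairs.

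Points with the same predecessors and the same successors are *twins*. The next lemma is the counterpart of the critical clique lemma for cluster editing [8].

**Lemma 3.1.** *Twins are tied in every optimal bucket order.*

**Proof.** Let $S$ be a class of twins. For $p\in S$, the sum $\sum_{q\notin S}\sigma(p,q)w_q$ depends only on the bucket of $p$. Move all of $S$ to the bucket of a member for which this sum is largest. The total over pairs with one point in $S$ does not decrease. If $S$ was split, the total over pairs inside $S$ strictly increases. □

In particular, the items of a point stay together in every optimum. So the weighted and unweighted instances have the same optimal solutions, and their scores differ by a constant.

Our weights have the form $w_p=\Lambda\alpha_p+\beta_p$, with integers $\alpha_p$ and $\beta_p$ that do not depend on $\Lambda$. The score is then $\Lambda^2\Phi_2+\Lambda\Phi_1+\Phi_0$, where
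$$\Phi_2=\sum_{\{p,q\}}\sigma(p,q)\alpha_p\alpha_q,\qquad \Phi_1=\sum_p\beta_p\gamma(p),\qquad \Phi_0=\sum_{\{p,q\}}\sigma(p,q)\beta_p\beta_q.\tag{3}$$
Here $\gamma(p)=\sum_{q\ne p}\sigma(p,q)\alpha_q$ is the *gain* of $p$.

Suppose that $D\ge1$ bounds $|\Phi_1|$ and $|\Phi_0|$, and that $\Lambda>4D$. Since the three terms are integers, maximizing the score means maximizing $(\Phi_2,\Phi_1,\Phi_0)$ lexicographically. All $\alpha_p$ and $\beta_p$ will be polynomially bounded, so a polynomially bounded $\Lambda$ achieves this and makes all weights positive.

We reduce from the following problem, a variant of Barahona's planar spin glass in a magnetic field [2].

**Lemma 3.2.** *It is NP-hard to maximize*
$$F(s,t)=F_{\rm lin}(s,t)+\sum_{i,j}J_{ij}s_it_j$$
*over $s,t\in\{0,1\}^n$, where $F_{\rm lin}$ is affine with polynomially bounded integer coefficients, $2\le d\le n$ is given, and*
$$J_{ij}\in\begin{cases}\{-2,0\}&\text{if }i+j=n+1,\\ \{0,2\}&\text{if }i+j=n,\\ \{-2,0,2\}&\text{if }i+j=n+1-d,\\ \{0\}&\text{otherwise.}\end{cases}$$

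**Proof.** Rename $t_n,s_1,t_{n-1},s_2,\dots,t_1,s_n$ as $\xi_1,\dots,\xi_{2n}$, and put $K=2d-1$. The permitted products are $\xi_v\xi_{v+1}$ for all $v$, and $\xi_v\xi_{v+K}$ for even $v$. Regard them as the edges of a graph, and write the variables in rows of length $K$.

Horizontal neighbors are adjacent. Between two consecutive rows there is a vertical edge in every second column. Thus contracting columns $1$ and $2$, columns $3$ and $4$, and so on, within each row, exhibits a square grid as a minor. For $n=d^2$ we obtain a grid of side $d-1$.

Maximum independent set is NP-hard on planar graphs $G$ of maximum degree three [6]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with internally disjoint grid paths as its edges [15]. Hence, for a polynomially bounded $d$, we can find in our graph disjoint rooted trees $T_u$ for the vertices $u$ of $G$, and an edge (a *link*) between $T_u$ and $T_v$ for each edge $uv$ of $G$. Let
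$$F=\sum_{\text{roots}}\xi-\sum_{\text{tree edges}}(\xi+\xi'-2\xi\xi')-2\sum_{\text{links}}\xi\xi'.$$

Setting exactly the trees of an independent set to $1$ makes $F$ equal to the size of that set. Conversely, given an assignment, let $S$ consist of the vertices whose trees are entirely $1$. Any other root of value $1$ is canceled by an edge of its tree with unequal ends. So $F$ is at most $|S|$ minus the number of edges inside $S$, which is at most the independence number of $G$. Thus $\max F$ equals that number.

All nonzero quadratic coefficients are $\pm2$. To obtain the required signs, take $v=2,\dots,2n$ in turn, and substitute $1-\xi_v$ for $\xi_v$ if the coefficient of $\xi_{v-1}\xi_v$ has the wrong sign. □

Fix such an $F$. For $1\le i\le n$ we make a left gadget $L_i$ for $s_i$ and a right gadget $R_i$ for $t_i$. Each has its own copies of nine points:

| point | $a$ | $a'$ | $z$ | $b$ | $b'$ | $x^0,x^1,y^0,y^1$ |
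|---|---|---|---|---|---|---|
| $\alpha$ | $2$ | $4i+2$ | $2$ | $1$ | $4i+1$ | $0$ |
| $\beta$ | $0$ | $0$ | $0$ | $\delta$ | $\delta$ | $4$ |

The integer $\delta$ depends on the gadget and is chosen last. The last four points are *probes*, of type $x$ or $y$. The *target* of $x^e$ and $y^e$ is $\tau=4i+3+2e$. All points other than probes are *heavy*.

Let $W$ be the total $\alpha$-weight of the left gadgets, and put
$$Q_x=2n+5,\qquad Q_y=2n-2d+6,\qquad Q=Q_x+Q_y,\qquad N=2(Q+W).$$
We add two points $q_x,q_y$ of $\alpha$-weights $Q_x,Q_y$, and $N$ *ruler* points $r_1,\dots,r_N$ of $\alpha$-weight $1$. All of these have $\beta=0$. The two rankings are the words
$$X=q_x\;L_n^X\cdots L_1^X\;H^X\;q_y\;R_1^X\cdots R_n^X,$$
$$Y=q_y\;L_n^Y\cdots L_1^Y\;H^Y\;q_x\;R_1^Y\cdots R_n^Y,$$
where
$$L_i^X=x^1\,a'\,a\,x^0\,b'\,z\,b,\qquad L_i^Y=y^1\,a\,y^0\,z\,a'\,b\,b'.$$
The words $R_i^X$ and $R_i^Y$ are these words written backwards, on the points of $R_i$.

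The word $H^Y$ is $r_N\cdots r_1$ with all $x$-probes inserted, and $H^X$ is $r_1\cdots r_N$ with all $y$-probes inserted. *Slot* $h$ of either word is the gap after its first $h$ ruler points. An $x$-probe with target $\tau$ goes to slot
$$\tfrac12(N+\tau-Q)\ \text{ if it is a left probe},\qquad \tfrac12(N-\tau+Q_x-Q_y)\ \text{ if it is a right probe}.\tag{4}$$
For $y$-probes, exchange $Q_x$ and $Q_y$. These are integers between $0$ and $N$, because $N$ is even, $\tau$ and $Q$ are odd, and $\tau<W$. A slot receives at most one left and one right probe. If it receives both, we choose their order later.

The following relations can be read from $X$ and $Y$. Statements (ii) and (iii) also hold with $x$ and $y$ exchanged.

(i) On the heavy points, $L_n\prec\dots\prec L_1\prec\text{ruler}\prec R_1\prec\dots\prec R_n$. The ruler points are mutually incomparable. The points $q_x,q_y$ precede the right gadgets and are incomparable with all other heavy points. Inside a left gadget the incomparable heavy pairs are $aa'$, $a'z$, $zb'$ and $b'b$, and the other pairs are ordered as in $a,a',z,b',b$. A right gadget has the opposite order.

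(ii) An $x$-probe of $L_i$ is incomparable with $q_x$, with $q_y$, with the ruler points before its slot, and with the heavy points of left gadgets that follow it in $X$. It succeeds the other heavy points of left gadgets, and precedes all remaining heavy points.

(iii) An $x$-probe of $R_i$ is incomparable with $q_x$, with the ruler points after its slot, and with the heavy points of right gadgets that come before it in $X$. It precedes the other heavy points of right gadgets, and succeeds all remaining heavy points, including $q_y$.

(iv) Two probes on the same side are incomparable, since $X$ and $Y$ list them in opposite orders. A left probe precedes every right probe of the other type. It precedes a right probe of the same type if it comes first in $H^X$ or $H^Y$, and is incomparable with it otherwise.

We now maximize the three terms of (3) in turn.

**Lemma 3.3.** *The term $\Phi_2$ is maximal exactly when the heavy points are arranged as follows. The ruler, $q_x$ and $q_y$ form one bucket, the hub. Each gadget has two buckets of its own: an $a$-bucket containing $a,a'$, and a $b$-bucket nearer to the hub containing $b,b'$. Its point $z$ lies in the $a$-bucket (state $0$) or in the $b$-bucket (state $1$). The overall order is $L_n,\dots,L_1$, hub, $R_1,\dots,R_n$.*

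**Proof.** First consider the pairs inside one gadget, and let $S=\alpha_a\alpha_{a'}+\alpha_b\alpha_{b'}$. Both states score $S+8i$. Only the four incomparable pairs can contribute positively, which gives these bounds:

- If $z$ is tied with neither $a'$ nor $b'$, the score is at most $S$.
- If $z$ is tied with both, it is at most $S+2\alpha_{a'}+2\alpha_{b'}-\alpha_{a'}\alpha_{b'}\le S$.
- If $z$ is tied with $a'$ but with neither $a$ nor $b'$, it is at most $S$.
- If $z$ is tied with $b'$ but with neither $b$ nor $a'$, it is at most $S+4i+1<S+8i$.

In the remaining cases $z$ is tied with $a$ and $a'$ but not $b'$, or with $b$ and $b'$ but not $a'$. The score is then at most $S+8i$, with equality only in the two states.

Now take a maximizer of $\Phi_2$. By Lemma 3.1, applied to the heavy points with weights $\alpha$, the ruler points are tied with each other, and so are $q_x$ and $q_y$. Consider the pairs that join two of these three sets: the left gadgets, the ruler, and $\{q_x,q_y\}$.

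If $q_x,q_y$ are not tied with the ruler, these pairs contribute at most $QW<QN$. Otherwise they contribute $QN$ plus one term for each left point $p$. This term is $0$, $(Q-N)\alpha_p$ or $-2N\alpha_p$ according as $p$ lies before, in, or after the hub. So the maximum is $QN$, and it requires all left points to lie before the hub.

All pairs not yet considered are comparable and contribute at most $0$. The arrangements in the statement are exactly those that attain all these bounds at once. □

**Lemma 3.4.** *Fix an arrangement as in Lemma 3.3. There is a unique placement of the probes that maximizes $\Phi_1$. A gadget in state $0$ has $x^0,y^0$ in the hub and $x^1,y^1$ in its $a$-bucket. A gadget in state $1$ has $x^1,y^1$ in the hub and $x^0,y^0$ in its $b$-bucket. No pair is reversed, and the maximum does not depend on the states.*

**Proof.** In both states $\gamma(b)+\gamma(b')=\alpha_b+\alpha_{b'}$, because the contributions of $z$ cancel. The gain of a probe does not depend on the other probes, so each probe is placed where its own gain is largest.

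Consider a probe of $L_i$ or $R_i$. By (ii) and (iii), placing it in the hub or in a bucket of its own gadget reverses no pair with a heavy point. In the hub, an $x$-probe from slot $h$ gains $Q+2h-N$ if it is a left probe, and $Q_x-Q_y+N-2h$ if it is a right probe. By (4) this equals its target, and the same holds for $y$-probes. We tabulate the gain minus $4i$:

| probe | state | $a$-bucket | $b$-bucket | hub |
|---|---|---|---|---|
| $x^0,y^0$ | 0 | $\le2$ | $2$ | **3** |
| $x^0,y^0$ | 1 | $\le0$ | **4** | $3$ |
| $x^1,y^1$ | 0 | **6** | $2$ | $5$ |
| $x^1,y^1$ | 1 | $4$ | $4$ | **5** |

A bucket of a gadget between this gadget and the hub has $\alpha$-weight at most $4(i-1)+6=4i+2$. Any other bucket contains no heavy point incomparable with the probe, and gives gain at most $0$. Hence the bold entries are the unique maxima. Since $3+6=4+5$, their sum is the same in both states.

Finally, left probes lie in or before the hub and right probes lie in or after it. By (iv), no pair of probes is reversed. □

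The maximizers of $(\Phi_2,\Phi_1)$ thus correspond to the vectors $s,t\in\{0,1\}^n$ of left and right states. It remains to compute $\Phi_0$ for them.

Outside the hub, each gadget contributes $\delta^2$ from the pair $bb'$ and $16$ from its two probes. In state $1$ it contributes a further $16\delta$, from the four pairs between these probes and $b,b'$.

The hub contains one probe of each type from each gadget. By (iv), pairs on the same side and pairs of different types contribute a constant. Let $\sigma^x_{ij}(s_i,t_j)=\pm1$ be the value of $\sigma$ for the $x$-probes sent by $L_i$ and $R_j$, and define $\sigma^y_{ij}$ likewise. Then
$$\Phi_0=\text{const}+16\Big(\sum_i\delta(L_i)s_i+\sum_j\delta(R_j)t_j+\sum_{i,j}\big(\sigma^x_{ij}(s_i,t_j)+\sigma^y_{ij}(s_i,t_j)\big)\Big).\tag{5}$$

By (4), the slot of the left probe minus the slot of the right probe is
$$2(i+j-n-1)+s_i+t_j\quad\text{for type }x,$$
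$$2(i+j-n-1+d)+s_i+t_j-1\quad\text{for type }y.$$
By (iv), $\sigma$ is the sign of this difference when the difference is nonzero. When it is zero, the two probes share a slot, and we obtain either sign by choosing their order. These choices are independent of each other.

Write each function $\sigma_{ij}$ as a multilinear polynomial. Its coefficients are integers, and the coefficient of $s_it_j$ is $\sigma(0,0)-\sigma(0,1)-\sigma(1,0)+\sigma(1,1)$. The function is constant except in the following cases, where $\epsilon$ and $\epsilon'$ are free signs:

| type | $i+j$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ | coefficient of $s_it_j$ |
|---|---|---|---|---|---|---|
| $x$ | $n+1$ | $\epsilon$ | $1$ | $1$ | $1$ | $\epsilon-1$ |
| $x$ | $n$ | $-1$ | $-1$ | $-1$ | $\epsilon$ | $\epsilon+1$ |
| $y$ | $n+1-d$ | $-1$ | $\epsilon$ | $\epsilon'$ | $1$ | $-\epsilon-\epsilon'$ |

The last column takes exactly the values allowed in Lemma 3.2. Choose the free signs so that the coefficient of $s_it_j$ is $J_{ij}$. Then choose the integers $\delta$ so that the linear terms inside the parentheses of (5) agree with those of $F$. These integers are polynomially bounded, and now
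$$\Phi_0=\text{const}+16F(s,t).$$

The optimal cost of the unweighted instance is therefore $c_0-16\max F$. The constant $c_0$ can be computed by evaluating the bucket order for $s=t=0$. Membership in NP is clear, and we have proved the main result.

**Theorem 3.5.** *Given two rankings with pair order matrix $C$, and an integer $c^*$, it is NP-complete to decide whether some bucket order has $c(B,C)\le c^*$.*

Repeating the two rankings gives the same conclusion for every fixed even number of rankings. The matrix of any list of rankings satisfies $C(u,w)\le C(u,v)+C(v,w)$, so the case for which [14] gives a 5-approximation is NP-hard as well.

## 4. A lower bound on the exponent

In a general partial order we can give a gadget many states while it still uses only two buckets. We first describe an assignment problem that partial orders can simulate.

There are *stations* $1,\dots,k$ with integer *loads* $\lambda_1,\dots,\lambda_k$, and a set of movable points. A movable point $p$ has a positive integer weight $w_p$ and a *window* $[l_p,r_p]$ of at least two stations. It also has a positive even *toll* $\theta_p$, charged at one specified end of its window. A pair $(p,q)$ may be declared a *conflict* if $r_p=l_q$ and both points pay their tolls at that station. An assignment $\ell$ places each point in its window and has value
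$$V(\ell)=\sum_p w_p\big(\lambda_{\ell(p)}-\theta_p[\,p\text{ is at its toll end}\,]\big)+\sum_{\{p,q\}:\,\ell(p)=\ell(q)}\pm w_pw_q.$$
The sign is negative exactly for conflicts, and $[\cdot]$ denotes an indicator.

**Lemma 4.1.** *From such an instance, with numbers written in unary, one can construct in polynomial time a partial order whose optimal bucket orders all have $k$ buckets and correspond to the assignments of maximum value.*

**Proof.** We fix the buckets by very heavy points, as in [11]. For each station $v$ add an *anchor* with window $[v,v]$. For each movable point $p$ add a *toll point* $f_p$ of weight $\theta_p/2$, whose window is the toll end of $p$.

Put $p\prec q$ whenever $r_p<l_q$. Add the following special pairs: $p\prec q$ for each conflict $(p,q)$, and $p\prec f_p$ or $f_p\prec p$ according as the toll end of $p$ is $r_p$ or $l_p$. Every special pair $p\prec q$ has $r_p=l_q$, and no point is the upper member of one special pair and the lower member of another. Thus $p\prec q\prec u$ implies $r_p<l_u$, and the relation is a partial order.

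Give the anchor of station $v$ the weight $\Gamma+\lambda_v$ minus the total weight of the toll points at $v$. Apply (3) with a large, polynomially bounded $\Gamma$ in place of $\Lambda$, taking $\alpha=1$ on the anchors and $\alpha=0$ elsewhere.

The term $\Phi_2$ is maximal exactly when the anchors lie in distinct buckets in their given order. Each anchor then has gain $0$. Every other point has gain at most $1$, with equality exactly when it is tied with an anchor in its window. So the maximizers of $(\Phi_2,\Phi_1)$ are the assignments. They reverse no pair, and for them $\Phi_0=V+\text{const}$. □

Let $G$ be a graph on the vertices $0,\dots,d$, in which we seek a clique of size $\kappa\le d+1$. For $1\le i,j\le\kappa$, put $E_{ij}(s,t)=1$ if $i=j$ and $s=t$, or if $i\ne j$ and $st$ is an edge. Otherwise put $E_{ij}(s,t)=0$. The clique exists exactly when $\sum_{i,j}E_{ij}(s_i,t_j)=\kappa^2$ for some choice of vertices $s_i,t_j$.

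We use $k=4\kappa+1$ stations. They are $a_\kappa,b_\kappa,\dots,a_1,b_1$, then a hub of load $4d(\kappa+1)\Lambda$, and then a mirror image of the left half. We describe left gadget $i$, writing $g=4di$. The right gadgets are mirror images.

Station $b_i$ has load $g\Lambda$, and station $a_i$ has load $(g+2d)\Lambda$. For each $1\le h\le d$ the gadget has three points:

- a point $z_h$ of weight $2\Lambda$, with window $[a_i,b_i]$ and toll $(4d+2-4h)\Lambda+\delta_h$ at $a_i$;
- a probe $p_h^0$ of weight $4$, with window from $b_i$ to the hub and target $g+2h-1$;
- a probe $p_h^1$ of weight $4$, with window from $a_i$ to the hub and target $g+4d-2h+1$.

A probe with target $\tau$ pays the toll $(4d(\kappa+1)-\tau)\Lambda$ at the hub, and $p_h^1$ pays an additional $\eta_h$. Conflicts occur only between left and right probes. The conflicts, and the even integers $\delta_h,\eta_h$ of each gadget, are chosen below independently of $\Lambda$. Finally $\Lambda$ is taken even and large. All tolls are then positive and even, and $V=\Lambda^2V_2+\Lambda V_1+V_0$ is maximized lexicographically.

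Let $Z$ be the set of indices $h$ with $z_h$ at $b_i$, and let $s=|Z|$. Up to a constant, the gadget contributes to $V_2$ the amount
$$\sum_{h\in Z}(4d+4-8h)-4s(d-s).$$
This is $0$ if $Z=\{1,\dots,s\}$ and negative otherwise. So the gadget has $d+1$ equally good states $s=0,\dots,d$.

Next consider $V_1$. In state $s$, a probe of this gadget contributes four times its gain. The gain is $g+2s$ at $b_i$, it is $g+4d-2s$ at $a_i$, it equals the target at the hub, and it is at most $g$ at every station between $b_i$ and the hub. Hence the best placement is unique:

- if $h\le s$, then $p_h^1$ is at the hub and $p_h^0$ is at $b_i$;
- if $h>s$, then $p_h^0$ is at the hub and $p_h^1$ is at $a_i$.

Let $U(s)$ be the resulting contribution of the probes, which is a multiple of $4$. The gadget contributes $U(s)-2\sum_{h>s}\delta_h$ to $V_1$. With $\delta_h=(U(h-1)-U(h))/2$ this equals $U(d)$ in every state.

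It remains to compute $V_0$, given left states $s_i$ and right states $t_j$. Each gadget has exactly $d$ probes at the hub, so same-side pairs there contribute a constant. Pairs outside the hub contribute a multiple of $16$ that depends on one state only. The pairs between left gadget $i$ and right gadget $j$ contribute $16I_{ij}(s_i,t_j)$, where
$$I_{ij}(s,t)=\sum_{h,h'}\sigma_{hh'}\big([s\ge h],[t\ge h']\big).$$
Here $\sigma_{hh'}(e,e')=-1$ if the left probe $p_h^e$ and the right probe $p_{h'}^{e'}$ are in conflict, and it is $+1$ otherwise.

The mixed difference
$$I_{ij}(h,h')-I_{ij}(h-1,h')-I_{ij}(h,h'-1)+I_{ij}(h-1,h'-1)$$
is the alternating sum of the four signs $\sigma_{hh'}(e,e')$. We can make it any of $-4,-2,0,2,4$, independently for all $i,j,h,h'$. Choose it equal to the corresponding mixed difference of $2E_{ij}$. Then $I_{ij}-2E_{ij}$ is an integer function of $s$ plus an integer function of $t$. Consequently
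$$V_0=\text{const}+32\sum_{i,j}E_{ij}(s_i,t_j)+\sum_{\text{gadgets}}\Big(U'(s)-4\sum_{h\le s}\eta_h\Big),$$
where $s$ is the state of the gadget, and $U'$ depends on the gadget and takes values divisible by $16$. The choice $\eta_h=(U'(h)-U'(h-1))/4$ makes the last sum constant.

All numbers are polynomially bounded and computable in polynomial time. By Lemma 4.1 we obtain a partial order of polynomial size whose optimal bucket orders have $4\kappa+1$ buckets and reveal whether the clique exists. Finding a clique of size $\kappa$ is W[1]-hard, and under ETH it has no algorithm with running time $f(\kappa)|G|^{o(\kappa)}$ [3]. This gives the last theorem.

**Theorem 4.2.** *For general partial orders, finding a bucket order of minimum cost among those with at most $k$ buckets is W[1]-hard with parameter $k$. Under ETH it cannot be done in time $f(k)m^{o(k)}$ for any computable $f$. Both statements hold even if every unrestricted optimum has exactly $k$ buckets.*

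We leave open whether Theorem 4.2 holds for two rankings, and whether Theorem 3.5 holds for a fixed odd number of rankings greater than one.
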